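# Uniform Asymptotics of the Gaussian Kernel and the Cost of Complete Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keerthi and Lin described the Gaussian support vector machine (SVM) in several limits of the penalty $C$ and the width $\sigma$. Where these limits set in depends on the data. This paper gives a description that is uniform over all data sets and dimensions. For $l$ points, the $\sigma$-axis splits into at most $l$ intervals. On each, the kernel matrix is within a factor $1\pm\epsilon$, in the positive semidefinite order, of an explicit polynomial in $\sigma^{-2}$ of degree $\mathrm{poly}(l,\log(1/\epsilon))$.

It follows that $(l/\epsilon)^{O(1)}$ pairs $(C,\sigma)$, chosen without the labels, reproduce within $\epsilon$ the hat matrix of every least-squares SVM in the unbounded hyperparameter plane. With $p$ width parameters, $(l/\epsilon)^{O(p)}$ choices suffice. In fixed-design regression with Gaussian noise of known variance and polynomially bounded signal-to-noise ratio, unrestricted tuning costs $O(p\log l)$ noise variances beyond a constant multiple of the best risk. This order is optimal for $p\le l^{1/8}$. For classification, selection on $m$ validation examples has complexity $O(p\log(lm))$ at a normalized margin that may be exponentially small. For the hinge loss, this last bound also contains the logarithm of the number of active sets.

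## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,l$, be training examples with $x_i\in R^n$ and $y_i=\pm1$. The SVM decision function $f(x)=w^T\phi(x)+b$ solves

$$\min_{w,b}\ \frac12w^Tw+C\sum_{i=1}^l\max(0,1-y_if(x_i)).\tag{1.1}$$

Put $K(x,\bar x)=\phi(x)^T\phi(\bar x)$ and $Q_{ij}=y_iy_jK(x_i,x_j)$. Then $w=\sum_i\alpha_iy_i\phi(x_i)$, where $\alpha$ solves

$$\min_\alpha\ \frac12\alpha^TQ\alpha-\mathbf 1^T\alpha\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad y^T\alpha=0.\tag{1.2}$$

The least-squares SVM, or LS-SVM (Suykens and Vandewalle 1999), uses the loss $\frac12(y_i-f(x_i))^2$ in (1.1). It is kernel ridge regression with an offset. Throughout, the kernel is Gaussian:

$$K(x,\bar x)=\exp\left(-\frac{\|x-\bar x\|^2}{2\sigma^2}\right).$$

Keerthi and Lin (2003) studied extreme values of $C$ and $\sigma$ in order to learn where good hyperparameters should be sought. They showed that the linear SVM is a limit of Gaussian SVMs, so that complete model selection with the Gaussian kernel makes it unnecessary. Polynomial models appear in further limits (Driscoll and Fornberg 2002; Lippert and Rifkin 2006; Barthelmé and Usevich 2021).

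Complete model selection must therefore range over an unbounded plane. How many different models does this plane contain, and what does it cost to choose among all of them? Limit theorems for a fixed data set give no uniform answer. Points may cluster at many scales or lie arbitrarily close to an algebraic surface. The kernel matrix then has arbitrarily small eigenvalues, and each of them matters for some $C$.

We prove the following, with constants that depend on neither the points nor their dimension.

- At every width, the kernel matrix is approximated with small *relative* error by separating distant clusters and using a Taylor polynomial within each cluster (Theorem 1). This approximation applies to (1.2) for all $C$ at once.

- The hat matrices of the LS-SVM over the whole plane have a polynomial covering number (Theorem 2). The same grid approximates the fitted values for every smooth, strongly convex loss.

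- In fixed-design regression with known Gaussian noise and polynomially bounded signal-to-noise ratio, tuning $C$ and $p$ width parameters without restriction costs $O(p\log l)$ noise variances (Theorem 3). For $p\le l^{1/8}$, no method does better in the worst case (Theorem 4).

- For a single width, polynomially many pairs reproduce the predictions of every LS-SVM classifier on a test set, except where a normalized margin is exponentially small (Theorem 5). For (1.1), the count is multiplied by the number of active sets.

Earlier bounds with a small tuning cost restrict the hyperparameters. Kneip (1994) and Bellec and Yang (2020) cover all $C$ at a fixed width. Srebro and Ben-David (2006) and Ying and Zhou (2007) allow all widths, but their bounds grow with $\|w\|$, which diverges in the limits above. Page and Grünewälder (2018) and Meyer and Musco (2020) keep the width in a bounded range. The methods of Karpinski and Macintyre (1997) need no such restriction and no margin, but give a complexity polynomial in $l$ rather than logarithmic. We know of no earlier logarithmic bound that holds over the whole plane for arbitrary data.

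Section 2 establishes the uniform approximation, and Section 3 applies it to model selection. The proofs for Section 3 are in the appendix.

## 2 Uniform Asymptotic Behaviors

We need only the following assumption on the training set.

**Assumption 1** *We have $l\ge2$ and the $x_i$ are distinct. When (1.1) is considered, both classes occur.*

The letter $c$ denotes absolute constants, which may differ between occurrences. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For $M\succeq0$ put $\|a\|_M=(a^TMa)^{1/2}$. We write $\tilde M\approx_\epsilon M$ if $(1-\epsilon)M\preceq\tilde M\preceq(1+\epsilon)M$. By polarization, this implies

$$|a^T(\tilde M-M)a'|\le\epsilon\|a\|_M\|a'\|_M.\tag{2.1}$$

We work with scaled points $z_i=x_i/\sigma$, so that $K_{ij}=\exp(-\|z_i-z_j\|^2/2)$. A feature map into $L^2(R^n)$ is $\varphi(z)=(2/\pi)^{n/4}\exp(-\|\cdot-z\|^2)$. For distinct points $K$ is positive definite (Micchelli 1986), so $K=L^TL$ with $L$ invertible and upper triangular.

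The next lemma is the basis of the paper. It controls multiplication by a coordinate in the norm $\|\cdot\|_K$, however ill-conditioned $K$ is.

**Lemma 1** *Take $N$ distinct points and a unit vector $u$. Let $t_i=u^Tz_i$, $D=\mathrm{diag}(t_i)$ and $Z=LDL^{-1}$. Then $Z-D$ is strictly upper triangular and*

$$\|Z-D\|_F^2\le N(N-1)/2.$$

**Proof.** The matrix $Z$ is upper triangular with diagonal $D$. Let $\varphi_i=\varphi(z_i)$, and let $\varphi_i'$ be the derivative of $\varphi$ at $z_i$ in the direction $u$. Differentiating the kernel gives

$$\langle\varphi_i',\varphi_j\rangle=(t_j-t_i)K_{ij},\qquad\langle\varphi_i',\varphi_j'\rangle=(1-(t_i-t_j)^2)K_{ij}.$$

Put $\psi_i=\varphi_i'+t_i\varphi_i$. Then $\langle\varphi_i,\psi_j\rangle=t_iK_{ij}$ and $\langle\psi_i,\psi_j\rangle=(1+t_it_j)K_{ij}$. The Gram matrix of all the $\varphi_i$ and $\psi_i$ is therefore

$$\begin{pmatrix}K&DK\\KD&K+DKD\end{pmatrix}\succeq0.$$

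Its Schur complement gives $KDK^{-1}DK\preceq K+DKD$. Multiplying by $L^{-T}$ on the left and $L^{-1}$ on the right yields

$$ZZ^T-Z^TZ\preceq I.\tag{2.2}$$

Add the first $r$ diagonal entries of (2.2). Since $Z$ is upper triangular, the result is $\sum_{i\le r<j}Z_{ij}^2\le r$. Summing over $r=1,\dots,N-1$ counts every entry above the diagonal at least once. □

We now consider at most $N$ points, which are distinct in the first two cases.

<u>Case 1. The width is small compared with a gap</u>

Suppose that the points form two groups, with $u^Tz_i\le t_0$ on the first and $u^Tz_j\ge t_0+R$ on the second, where $R\ge N$. Let $a$ and $a'$ be coefficient vectors supported on the first and second group. We claim that

$$|a^TKa'|\le e^{-(R-N)^2/2}\|a\|_K\|a'\|_K.\tag{2.3}$$

For $s\ge0$, expanding $\|z_i+su-z_j\|^2$ shows that

$$a^TKa'=e^{s^2/2}\Big\langle\sum_ia_ie^{st_i}\varphi(z_i+su),\ \sum_ja_j'e^{-st_j}\varphi(z_j)\Big\rangle.$$

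Let the groups have $N_1$ and $N_2$ points, and form $L,D,Z$ for the first group alone. Translation does not change its Gram matrix, so the first sum has norm $\|Le^{sD}a\|=\|e^{sZ}La\|$.

Every real square matrix $X$ satisfies $\|e^X\|\le\exp\lambda_{\max}((X+X^T)/2)$, and Lemma 1 gives $\|Z-D\|\le N_1$. The first sum thus has norm at most $e^{s(t_0+N_1)}\|a\|_K$. In the same way, the second has norm at most $e^{s(-t_0-R+N_2)}\|a'\|_K$. Taking $s=R-N$ proves (2.3).

<u>Case 2. The width is not small compared with the diameter</u>

Suppose that the scaled points have diameter at most $\Delta$. Let $T_k(t)=\sum_{j=0}^kt^j/j!$, and define $P_{ij}=T_k(-\|z_i-z_j\|^2/2)$. We claim that

$$P\approx_\delta K\quad\text{if}\quad k\ge4\Lambda+\log(1/\delta),\qquad\text{where }\Lambda=2N\Delta^2+N^3.\tag{2.4}$$

Move $z_1$ to the origin and choose an orthonormal basis of the span of the points. It has fewer than $N$ elements. Let $D_s,Z_s$ be the matrices of Lemma 1 for the $s$-th basis vector. Then

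$$\sum_s\|Z_s\|_F^2\le\sum_i\|z_i\|^2+N^3/2\le\Lambda/2.$$

Let $\mathcal D$ be the linear map that multiplies the $(i,j)$ entry of a matrix by $\|z_i-z_j\|^2/2$. Explicitly,

$$\mathcal D(M)=\frac12\sum_s\left(D_s^2M-2D_sMD_s+MD_s^2\right).$$

Use the norm $|M|_*=\|L^{-T}ML^{-1}\|$. Multiplying $M$ by $D_s$ on either side increases this norm by a factor of at most $\|Z_s\|$. Hence $|\mathcal D(M)|_*\le\Lambda|M|_*$.

We have $|K|_*=1$ and $\mathbf 1\mathbf 1^T=e^{\mathcal D}(K)$, so $|\mathbf 1\mathbf 1^T|_*\le e^\Lambda$. Also $P-K=(T_k(-\mathcal D)-e^{-\mathcal D})(\mathbf 1\mathbf 1^T)$. Therefore

$$|P-K|_*\le e^\Lambda\sum_{j>k}\frac{\Lambda^j}{j!}\le e^{\Lambda-k}\sum_{j\ge0}\frac{(e\Lambda)^j}{j!}\le e^{4\Lambda-k},$$

which proves (2.4).

<u>Case 3. The width is arbitrary</u>

The two previous cases together cover every configuration.

**Theorem 1** *Let $N\ge2$ and $0<\epsilon\le1/2$, and put*

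$$R=N+\Big\lceil\sqrt{2\log(4N/\epsilon)}\Big\rceil,\qquad k=9N^5R^2.$$

*Take any points $z_1,\dots,z_N$ in any Euclidean space, with repetitions allowed. Put two points in the same cluster if they are joined by a chain of the points with steps of length at most $NR$. Define*

$$\tilde K_{ij}=\begin{cases}T_k(-\|z_i-z_j\|^2/2)&\text{if }z_i,z_j\text{ are in the same cluster},\\0&\text{otherwise}.\end{cases}$$

*Then $\tilde K\approx_\epsilon K$.*

**Proof.** Repeating a point repeats a row and a column of both matrices. We may therefore assume that there are at most $N$ points and that they are distinct. Put $\delta=\epsilon/4$.

If a subset has diameter greater than $NR$, project it on a line through two points attaining the diameter. Some gap between consecutive projections exceeds $R$. Split the subset there, and continue until all pieces have diameter at most $NR$. Each final piece lies in one cluster. Any two final pieces are separated as in Case 1, and $e^{-(R-N)^2/2}\le\delta/N$.

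Let $K^0$ keep only the entries of $K$ within pieces, and let $K^1$ keep only those within clusters. Write $a=\sum_ra_r$ according to the pieces. By (2.3),

$$|a^T(K-K^0)a|\le\frac\delta N\Big(\sum_r\|a_r\|_K\Big)^2\le\delta\,a^TK^0a.$$

Thus $K\approx_\delta K^0$. Restricting this relation to each cluster gives $K^1\approx_\delta K^0$.

A cluster has diameter at most $N^2R$, and $8N^5R^2+4N^3+\log(1/\delta)\le k$. Hence (2.4) gives $\tilde K\approx_\delta K^1$. Combining the three relations,

$$\pm(\tilde K-K)\preceq\delta(3+\delta)K^0\preceq\frac{\delta(3+\delta)}{1-\delta}K\preceq\epsilon K.\qquad\square$$

**Remark 2.1** As $\sigma$ increases, clusters only merge. The $\sigma$-axis therefore splits into at most $l$ intervals, on each of which $\tilde K$ is a single polynomial in $\sigma^{-2}$. On the first interval $\tilde K=I$, and on the last there is one cluster. These correspond to the regimes $\sigma\to0$ and $\sigma\to\infty$ of Keerthi and Lin (2003).

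**Remark 2.2** Let $\tilde\alpha$ solve (1.2) with $\tilde K$ in place of $K$, and put $d=\tilde\alpha-\alpha$. Adding the first-order optimality inequalities of the two problems gives $d^T\tilde Qd\le\alpha^T(Q-\tilde Q)d$. By (2.1),

$$\Big\|\sum_i\tilde\alpha_iy_i\phi(x_i)-w\Big\|\le\frac{\epsilon}{1-\epsilon}\|w\|.$$

This holds for all labels and all $C\in(0,\infty]$, including the hard margin.

**Remark 2.3** Dropping distant interactions and expanding nearby ones is the idea of the fast Gauss transform (Greengard and Strain 1991), where the error is additive. Spectral approximations such as those of Avron et al. (2017) concern $K+\lambda I$ with $\lambda>0$. The closest relatives of Case 2 known to us are the separation-free estimates for one-dimensional exponential sums of Chen et al. (2016) and Erdélyi, Musco and Musco (2020). Inequality (2.2) is a compression of the canonical commutation relation (Bargmann 1961). Bounding a triangular part by a commutator goes back to Henrici (1962).

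## 3 Complete Model Selection

The arguments allow several width parameters. Fix a $p$-dimensional linear space of symmetric matrices containing a positive definite matrix. For positive definite $A$ in this space, use the kernel

$$\exp\left(-\tfrac12(x-\bar x)^TA(x-\bar x)\right).$$

Let $\Theta$ be the set of all $\theta=(C,A)$ with $C>0$. The usual plane is the case $p=1$, $A=I/\sigma^2$. Diagonal matrices give one width for each input variable. Theorem 1 applies with $z_i=A^{1/2}x_i$.

The fitted values of the LS-SVM are $S_\theta y$, where $S_\theta$ is its hat matrix. Put $M=I+CK$, and let the columns of $V$ be an orthonormal basis of $\mathbf 1^\perp$. The residual $\beta=y-S_\theta y$ satisfies $\mathbf 1^T\beta=0$ and $M\beta+b\mathbf 1=y$. Hence

$$I-S_\theta=V(V^TMV)^{-1}V^T=M^{-1}-\frac{M^{-1}\mathbf 1\mathbf 1^TM^{-1}}{\mathbf 1^TM^{-1}\mathbf 1}.\tag{3.1}$$

In particular, $0\preceq S_\theta\preceq I$.

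**Theorem 2** *For $0<\epsilon\le1/2$ there is a set $G\subset\Theta$ of at most $(l/\epsilon)^{cp}$ points, depending on the $x_i$ but not on the labels, such that each $\theta\in\Theta$ has a $\theta'\in G$ with the following properties.*

1. *$\|S_\theta-S_{\theta'}\|_F\le\epsilon$.*
2. *Replace the losses in (1.1) by any twice differentiable $\mathcal L_i(f(x_i))$ with $1/\kappa\le\mathcal L_i''\le\kappa$. Then the vectors of fitted values at $\theta$ and $\theta'$ differ in Euclidean norm by at most $6\kappa^2\epsilon\,(\sum_i\mathcal L_i'(0)^2)^{1/2}$.*

The proof is in Appendix A.2. Since $G$ is finite, part 1 also covers every limit of hat matrices, including the linear and polynomial limits.

We next measure the statistical cost of the search. Suppose that the responses are $y=\mu+\nu\zeta$, where $\zeta\sim N(0,I)$ and $\nu>0$ is known. The risk at a fixed $\theta$ and the criterion of Mallows (1973) are

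$$r(\theta)=\|(I-S_\theta)\mu\|^2+\nu^2\|S_\theta\|_F^2,\qquad\hat r(\theta)=\|y-S_\theta y\|^2+2\nu^2\operatorname{tr}S_\theta.$$

**Theorem 3** *Let $0<\eta,\delta<1$. In this model, with probability at least $1-\delta$, every $\hat\theta$ with $\hat r(\hat\theta)\le\inf_\Theta\hat r+\nu^2$ satisfies*

$$\|S_{\hat\theta}y-\mu\|^2\le(1+\eta)\inf_{\theta\in\Theta}r(\theta)+\frac{c\nu^2}{\eta}\left(p\log\Big(l+\frac{\|\mu\|^2}{\nu^2}\Big)+\log\frac1\delta\right).$$

The proof is in Appendix A.3. The order $p\log l$ cannot be improved in either theorem.

**Theorem 4** *Let $l$ exceed an absolute constant, let $1\le p\le l^{1/8}$, and use one width for each coordinate of $R^p$. There are distinct $x_1,\dots,x_l\in R^p$ for which the following hold.*

1. *Every set $G$ satisfying part 1 of Theorem 2 with $\epsilon=1/4$ has at least $\lfloor l^{1/8}\rfloor^p$ points.*
2. *For every estimator $\hat\mu$ there is a $\mu$ with $\|\mu\|^2\le l\nu^2$ such that*

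$$\inf_\Theta r\le5p\nu^2\qquad\text{and}\qquad E\|\hat\mu-\mu\|^2\ge\frac{p\nu^2\log l}{200}.$$

The proof is in Appendix A.4.

Finally, we consider the classification of new points by (1.1) or by the LS-SVM. In (1.1), take the largest optimal $b$. It is a breakpoint of the loss as a function of $b$, so $F=\{i:y_if(x_i)=1\}$ is nonempty. Put $B=\{i:y_if(x_i)<1\}$, and call $(F,B)$ the *active set*. Let $\Phi$ be the number of active sets that occur over $\Theta$. It depends only on the training set and $\Theta$. For the LS-SVM, put $F=\{1,\dots,l\}$, $B=\emptyset$ and $\Phi=1$.

Given a new point $x_0=x$, form $K$ on $x_0,\dots,x_l$ and set $\beta_0=0$.

- For (1.1), let $M=CK$ and $\beta_i=y_i\alpha_i/C$.
- For the LS-SVM, let $M=I+CK$ and let $\beta_i$ be the $i$-th residual.

In both cases $f_\theta(x)=(M\beta)_0+b$. With $e_0$ the coordinate vector of $x_0$, we measure margins on the scale

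$$q_\theta(x)=\|\beta\|_M\cdot\min\{\|e_0-\lambda\|_M:\ \operatorname{supp}\lambda\subset F,\ \mathbf 1^T\lambda=1\}.\tag{3.2}$$

For (1.1), this is $\|w\|$ times the distance from $\phi(x)$ to the affine hull of $\{\phi(x_i):i\in F\}$. That distance is a version of the span of Vapnik and Chapelle (2000).

**Theorem 5** *Fix the training set and either of the two classifiers. For $m\ge1$ and $0<\gamma\le1$, put*

$$\mathcal N=\Phi\cdot\big(lm\log(3/\gamma)\big)^{cp}.$$

1. *For any $x_1',\dots,x_m'$ there is a set $G\subset\Theta$ of at most $\mathcal N$ points with the following property. Each $\theta\in\Theta$ has a $\theta'\in G$ such that $f_{\theta'}(x_j')$ and $f_\theta(x_j')$ have the same sign whenever $|f_\theta(x_j')|>\gamma q_\theta(x_j')$.*

2. *Let $(x_j',y_j')$, $j=1,\dots,m$, be independent copies of any random example $(X,Y)$. With probability at least $1-\delta$, every $\hat\theta$ minimizing $\#\{j:y_j'f_\theta(x_j')\le\gamma q_\theta(x_j')\}$ over $\Theta$ satisfies*

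$$P(Yf_{\hat\theta}(X)\le0)\le\inf_{\theta\in\Theta}P\big(Yf_\theta(X)\le\gamma q_\theta(X)\big)+c\sqrt{\frac{\log(\mathcal N/\delta)}m}.$$

The proof is in Appendix A.5. The margin enters the estimation term only through $\log\log(3/\gamma)$. Even for $\gamma=e^{-lm}$, we have $\log\mathcal N=\log\Phi+O(p\log(lm))$.

**Remark 3.1** Consider (1.1) on the line $C=\tilde C\sigma^2$. The bounds $\|w\|^2\le2Cl$ and $\|\phi(x)-\phi(x_i)\|\le\|x-x_i\|/\sigma$ give

$$q_\theta(x)\le\bar q(x):=(2\tilde Cl)^{1/2}\max_i\|x-x_i\|.$$

If the linear SVM $f_{\rm lin}$ with penalty $\tilde C$ has a unique offset, then $f_\theta\to f_{\rm lin}$ pointwise as $\sigma\to\infty$ (Keerthi and Lin 2003, Theorem 2). By Fatou's lemma, the infimum in Theorem 5 is then at most $P(Yf_{\rm lin}(X)\le\gamma\bar q(X))$. Thus the Gaussian SVM actually selected by validation competes with the linear SVM, up to this margin and the estimation term.

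**Remark 3.2** The exponents in our grid sizes are large, and we do not propose these grids for practical search. We also do not remove $\Phi$ for the hinge loss. One always has $\Phi\le3^l$, and exponentially many active sets can occur already for linear SVMs (Gärtner, Jaggi and Maria 2012). For (1.1), Theorem 5 gives a logarithmic complexity when $\Phi$ is polynomial.

## A Appendix

### A.1 Two auxiliary lemmas

The first lemma is the standard extension of the bound of Warren (1968); see Matoušek (2002, Theorem 6.2.1). Its use for counting classifiers follows Goldberg and Jerrum (1995).

**Lemma 2** *A list of $s\ge1$ real polynomials of degree at most $d\ge1$ in $v\ge2$ variables realizes at most $(50ds)^v$ sign vectors in $\{-1,0,1\}^s$.*

For the second lemma, note that both classifiers satisfy

$$\begin{gathered}\beta_i=y_i\ \ (i\in B),\qquad\beta_i=0\ \ (i\notin F\cup B),\qquad\mathbf 1^T\beta=0,\\(M\beta)_i+b=y_i\ \ (i\in F).\end{gathered}\tag{A.1}$$

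For (1.1), this follows from complementary slackness. Since $F\ne\emptyset$ and $M_{FF}\succ0$, the system determines $(\beta,b)$.

**Lemma 3** *Let $\tilde M\approx_\epsilon M$ with $\epsilon<1$. Let $(\tilde\beta,\tilde b)$ solve (A.1) with $\tilde M$ and the same $(F,B)$. Put $\tilde f=(\tilde M\tilde\beta)_0+\tilde b$, and define $\tilde q$ by (3.2) with $\tilde M$ and $\tilde\beta$. With $f=f_\theta(x)$ and $q=q_\theta(x)$,*

$$|\tilde f-f|\le\frac\epsilon{1-\epsilon}q,\qquad\frac{1-\epsilon}{1+\epsilon}q\le\tilde q\le\frac{1+\epsilon}{1-\epsilon}q.$$

**Proof.** The vector $d=\tilde\beta-\beta$ is supported on $F$ and sums to zero. By (A.1), $d^TM\beta=d^T\tilde M\tilde\beta$, so $\|d\|_M^2=d^T(M-\tilde M)\tilde\beta$. Now (2.1) gives $\|d\|_M\le\epsilon\|\tilde\beta\|_M$, and hence

$$\frac{\|\beta\|_M}{1+\epsilon}\le\|\tilde\beta\|_M\le\frac{\|\beta\|_M}{1-\epsilon}.\tag{A.2}$$

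Replacing $M$ by $\tilde M$ multiplies each norm by a factor between $\sqrt{1-\epsilon}$ and $\sqrt{1+\epsilon}$. This proves the bounds on $\tilde q$.

Let $\lambda$ attain the minimum in (3.2), and put $a=e_0-\lambda$. Minimality gives $a^TMd=0$. By (A.1),

$$f=\sum_{i\in F}\lambda_iy_i+a^TM\beta,\qquad\tilde f=\sum_{i\in F}\lambda_iy_i+a^T\tilde M\tilde\beta.$$

Thus $\tilde f-f=a^T(\tilde M-M)\tilde\beta$. Apply (2.1) and (A.2). □

### A.2 Proof of Theorem 2

Apply Theorem 1 with $N=l$ and accuracy $\delta=\epsilon/(8l)$. Define $\tilde S_\theta$ by (3.1) with $\tilde M=I+C\tilde K$. For every $C$ we have $\tilde M\approx_\delta M$ and $M,\tilde M\succeq I$. Compressing by $V$ and inverting gives

$$\|\tilde S_\theta-S_\theta\|\le\frac{\delta}{1-\delta}\le2\delta,\qquad0\preceq\tilde S_\theta\preceq I.$$

The clusters are determined by the signs of the affine functions

$$(x_i-x_j)^TA(x_i-x_j)-(lR)^2.$$

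By Lemma 2, at most $(50l^2)^{p+1}$ clusterings occur.

Fix a clustering. The entries of $\tilde M$ are then polynomials in $\theta$ of degree at most $k+1$. By Cramer's rule, the entries of $\tilde S_\theta$ are ratios of polynomials of degree at most $l(k+1)$, with the positive denominator $\det(V^T\tilde MV)$.

Compare each entry with every multiple of $\epsilon/(2l)$ in $[-1,1]$. These comparisons are the signs of at most $5l^3/\epsilon$ polynomials. Group the points of $\Theta$ by their clustering and these signs. The number of groups is at most

$$\big(50l^2\cdot50l(k+1)\cdot5l^3/\epsilon\big)^{p+1}\le(l/\epsilon)^{cp}.$$

Let $G$ contain one point of each group. For $\theta,\theta'$ in the same group, corresponding entries of $\tilde S_\theta$ and $\tilde S_{\theta'}$ differ by at most $\epsilon/(2l)$. Hence

$$\|S_\theta-S_{\theta'}\|_F\le\epsilon/2+4\delta\sqrt l\le\epsilon.$$

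For part 2, write $S=S_\theta$, and let $f$ now denote the vector of fitted values. Put $g_i=\mathcal L_i'(f_i)$, $g_i^0=\mathcal L_i'(0)$ and $a=f-g$. The optimality conditions are $w=-C\sum_ig_i\phi(x_i)$ and $\mathbf 1^Tg=0$. They are also those of the LS-SVM with responses $a$, so $f=Sa$ and $g=-(I-S)a$. Use primes for the same objects at $\theta'$.

The bounds on $\mathcal L_i''$ show that any increment $\Delta f$ and the corresponding gradient increment $\Delta g$ satisfy

$$\Delta f^T\Delta g\ge\kappa^{-1}\max(\|\Delta f\|,\|\Delta g\|)^2.\tag{A.3}$$

Since $S(I-S)\succeq0$, we have $f^Tg\le0$, so $f^T(g-g^0)\le\|f\|\|g^0\|$. By (A.3), both $\|f\|$ and $\|g-g^0\|$ are at most $\kappa\|g^0\|$. Thus $\|a\|\le3\kappa\|g^0\|$.

Now put $d=(S'-S)a$, $\Delta f=f-f'$ and $\Delta g=g-g'$. Then

$$S'(a-a')=\Delta f+d,\qquad(I-S')(a-a')=-(\Delta g+d).$$

It follows that $(\Delta f+d)^T(\Delta g+d)\le0$, and so $\Delta f^T\Delta g\le\|d\|(\|\Delta f\|+\|\Delta g\|)$. By (A.3), $\|\Delta f\|\le2\kappa\|d\|\le6\kappa^2\epsilon\|g^0\|$. □

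### A.3 Proof of Theorem 3

Given Theorem 2, this is the usual concentration argument for Mallows' criterion. Fix $S=S_\theta$ and put $a=(I-S)\mu$. Expansion gives

$$\begin{aligned}\|Sy-\mu\|^2-r(\theta)&=-2\nu\zeta^TSa+\nu^2(\zeta^TS^2\zeta-\operatorname{tr}S^2),\\\hat r(\theta)-\nu^2\|\zeta\|^2-r(\theta)&=2\nu\zeta^T(I-S)a-\nu^2\big(\zeta^T(2S-S^2)\zeta-\operatorname{tr}(2S-S^2)\big).\end{aligned}\tag{A.4}$$

For a vector $v$ and a matrix $0\preceq H\preceq I$, each of the bounds

$$|\zeta^Tv|\le\|v\|\sqrt{2t},\qquad|\zeta^TH\zeta-\operatorname{tr}H|\le2\|H\|_F\sqrt t+2t$$

fails with probability at most $2e^{-t}$. The second follows from Laurent and Massart (2000, Lemma 1).

The matrices $S^2$ and $2S-S^2$ lie between $0$ and $I$ and have Frobenius norm at most $2\|S\|_F$. With probability at least $1-8e^{-t}$, both expressions in (A.4) are therefore at most $7\nu\sqrt{t\,r(\theta)}+2\nu^2t$ in absolute value.

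Take $G$ from Theorem 2 with $\epsilon=(l+\|\mu\|^2/\nu^2)^{-1}$, and put $t=\log(9|G|/\delta)$. With probability at least $1-\delta$, the bounds hold throughout $G$, and also $\|\zeta\|^2\le2l+3t$.

On this event, moving from $\theta$ to its representative changes each of $r$, $\hat r$ and $\|Sy-\mu\|^2$ by at most

$$c\epsilon\big(\|\mu\|^2+\nu^2(l+t)\big)\le c\nu^2t.$$

Hence both expressions in (A.4) are at most $\eta r(\theta)/8+c\nu^2t/\eta$ in absolute value for every $\theta\in\Theta$. The second expression and the definition of $\hat\theta$ give

$$(1-\eta/8)\,r(\hat\theta)\le(1+\eta/8)\inf_\Theta r+c\nu^2t/\eta.$$

Now use the first expression at $\hat\theta$, the inequality $(1+\eta/8)^2/(1-\eta/8)\le1+\eta$, and the bound on $|G|$. □

### A.4 Proof of Theorem 4

Put $J=\lfloor l^{1/8}\rfloor$, $N=\lfloor l^{3/4}/2\rfloor$ and $C=l^{-1/2}$, and let $a$ be large. For $s\le p$ and $j\le J$, place a group of $N$ points on the $s$-th coordinate axis at

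$$a^{2j+1}+ia^{2j},\qquad i=1,\dots,N.$$

Let $v_{s,j}\in R^l$ be the indicator of this group divided by $\sqrt N$. The groups use at most $l/2$ points. Place the others on the first axis at $a^{2J+2},2a^{2J+2},\dots$.

For $\mathbf j=(j_1,\dots,j_p)\in\{1,\dots,J\}^p$, use the widths $\sigma_s=a^{2j_s+1/2}$. As $a\to\infty$, the scaled points behave as follows.

- All groups $(s,j)$ with $j<j_s$ collapse to the origin.
- Each group $(s,j_s)$ shrinks to diameter zero and moves infinitely far from all other points.
- Every remaining point becomes infinitely far from all others.

Thus $K$ converges to a block diagonal matrix with at most $p+1$ blocks of ones and an identity block of size at least $l/2$. Let $S_{\mathbf j}$ be the limiting hat matrix. There are finitely many $\mathbf j$, so by continuity it suffices to prove strict bounds for these limits.

At most $p+1$ eigenvalues of $CK$ exceed $C$. By interlacing and (3.1),

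$$\|S_{\mathbf j}\|_F^2\le1+(p+1)+lC^2=p+3.\tag{A.5}$$

Also, (3.1) gives

$$(I-S_{\mathbf j})^2\preceq I-S_{\mathbf j}\preceq M^{-1},\qquad Mv_{s,j_s}=(1+CN)v_{s,j_s}.\tag{A.6}$$

Take distinct $\mathbf j,\mathbf j'$, say with $j_s>j_s'$, and put $v=v_{s,j_s}$. Under $\mathbf j'$, this group consists of isolated points, and $\mathbf 1^TM^{-1}\mathbf 1\ge l/(2(1+C))$. Therefore

$$v^TS_{\mathbf j}v\ge1-\frac1{1+CN},\qquad v^TS_{\mathbf j'}v\le C+\frac{2N}l.$$

For large $l$, the $J^p$ hat matrices are more than $0.9$ apart. This proves part 1.

For part 2, put $h^2=\frac12\nu^2\log J$ and $\mu_{\mathbf j}=h\sum_sv_{s,j_s}$. For large $l$ we have $\|\mu_{\mathbf j}\|^2\le l\nu^2$. By (A.5) and (A.6), the risk of $S_{\mathbf j}$ at $\mu_{\mathbf j}$ is at most

$$\frac{ph^2}{1+CN}+(p+3)\nu^2<5p\nu^2.$$

Draw $\mathbf j$ uniformly and condition on all indices except $j_s$. Any two of the $J$ resulting distributions of $y$ have Kullback–Leibler divergence $h^2/\nu^2=\frac12\log J$. By Fano's inequality, when $J\ge16$, every estimate of $j_s$ is wrong with probability at least

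$$1-\frac{\frac12\log J+\log2}{\log J}\ge\frac14.$$

Estimate $j_s$ by the $hv_{s,j}$ nearest to $\hat\mu$. A wrong answer forces $\hat\mu$ to have squared error at least $h^2/2$ on the groups of axis $s$. Summing over $s$, its average risk is at least

$$\frac{ph^2}8=\frac{p\nu^2\log J}{16}\ge\frac{p\nu^2\log l}{200}$$

for large $l$. Some $\mu_{\mathbf j}$ attains at least this average. □

### A.5 Proof of Theorem 5

Apply Theorem 1 to $x,x_1,\dots,x_l$ with $N=l+1$ and $\epsilon=\gamma/20$, and form $\tilde M$ from $\tilde K$. For every $\theta$ and each of the $\Phi$ active sets, (A.1) and (3.2) define $\tilde f(x)$ and $\tilde q(x)$.

When the active set is the one belonging to $\theta$, Lemma 3 gives $|\tilde f-f|\le\gamma q/19$ and $19q/21\le\tilde q\le21q/19$. For $y=\pm1$, it follows that

$$yf>\gamma q\quad\Longrightarrow\quad y\tilde f>\gamma\tilde q/2\quad\Longrightarrow\quad yf>0.\tag{A.7}$$

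Fix $x_1',\dots,x_m'$. The $m$ clusterings, one for each added point, are determined by the signs of at most $(l+m)^2$ affine functions of $\theta$. Fix these signs and an active set.

The unknowns $(\tilde\beta_F,\tilde b)$ solve a linear system with matrix

$$\begin{pmatrix}\tilde M_{FF}&\mathbf 1\\\mathbf 1^T&0\end{pmatrix}.$$

The minimizer in the definition of $\tilde q$, together with its Lagrange multiplier, solves a system with the same matrix. Let $W\ne0$ be its determinant. By Cramer's rule,

$$W^2\tilde f\qquad\text{and}\qquad W^4(4\tilde f^2-\gamma^2\tilde q^2)$$

are polynomials in $\theta$ of degree at most $clk$. Their signs decide the middle statement of (A.7) for both values of $y$.

There are $2m$ such polynomials. By Lemma 2, the number of combinations of an active set, clusterings and signs is at most

$$\Phi\cdot\big(50(l+m)^2\cdot100m\cdot clk\big)^{p+1}\le\mathcal N.$$

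For part 1, group the points of $\Theta$ by the combination obtained from their own active set, and choose one representative of each group. Suppose that $yf_\theta(x_j')>\gamma q_\theta(x_j')$. The middle statement of (A.7) then holds at $\theta$, and hence at its representative $\theta'$. Therefore $yf_{\theta'}(x_j')>0$.

For part 2, consider the sets $\{(x,y):y\tilde f(x)\le\gamma\tilde q(x)/2\}$, indexed by $\theta$ and the active set. They pick out at most $\mathcal N$ subsets of any $m$ examples. By the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi 1996, Theorem 12.5), their empirical and true probabilities all differ by at most $t$, except with probability $8\mathcal Ne^{-mt^2/32}$.

By (A.7), with probability at least $1-\delta/2$, every $\theta$ then satisfies

$$P(Yf_\theta(X)\le0)\le\frac1m\#\{j:y_j'f_\theta(x_j')\le\gamma q_\theta(x_j')\}+c\sqrt{\frac{\log(\mathcal N/\delta)}m}.$$

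Fix a $\theta^*$ that attains the infimum in the theorem to within $m^{-1/2}$. The count at $\hat\theta$ is at most the count at $\theta^*$. Hoeffding's inequality for the latter completes the proof. □
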